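\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{parskip}
\usepackage[title]{appendix}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\mle}{\hat\theta_k}
\DeclareMathOperator{\diam}{diam}

\title{A short proof of asymptotic normality of the service value estimator for a queue with unobserved balking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Naor's queue with random service values, the queue length carries information about the value distribution even when balking is not recorded. Podorojnyi and Ravner \cite{PR} constructed a maximum likelihood estimator for the parameters of this distribution, and their main result is that it is consistent and asymptotically normal. We give a short proof that treats each queue length separately and then sums by dominated convergence. It uses no second derivatives and no uniform law of large numbers. We also show that the result is false as printed. Identifiability must hold at the thresholds that affect the data, and normality needs a tail condition. The full conclusion is proved with these corrections. For the tail condition one may take either the usual integrable bound on the Hessian or a first-order condition that is nearly sharp.
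\end{abstract}

\section{Introduction}

A customer who finds a long queue joins it only if the service is worth the wait. The frequency with which a queue of length $q$ grows therefore reveals one point of the distribution of service values. Podorojnyi and Ravner \cite{PR} turned this observation into a maximum likelihood estimator (MLE). Their Theorems~1 and~2 assert that it is consistent and asymptotically normal, with an explicit covariance matrix. The proofs use seven lemmas and the general theory of estimating equations.

This work gives a direct proof. The likelihood depends on the data only through two counts for each queue length: the number of visits and the number of upward steps. At a single queue length the problem is one of coin tossing, and a first-order expansion solves it. What remains is to exchange a limit with a sum over queue lengths.

The statements in \cite{PR} cannot be proved exactly as printed, because they admit counterexamples. We make two changes to the hypotheses, A0 and A5 below, and prove that neither can be omitted. The model, the estimator, the dimension of the parameter and the conclusions are those of \cite{PR}.

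\subsection{Statistical model and objective}

A single exponential server with rate $\mu$ faces Poisson arrivals with rate $\lambda$. The admission price is $p\ge0$ and waiting costs $C>0$ per unit of time. These four constants are known. Service values are independent, with distribution function $F(\cdot,\theta)$, where $\theta\in\Theta\subset\mathbb{R}^n$ has the unknown true value $\theta_0$. A customer who finds $q$ others joins with probability
\[
s_q(\theta)=1-F(r(q),\theta),\qquad r(q)=p+(q+1)C/\mu ,
\]
where $s_0(\theta)>0$. The data are the successive queue lengths $Q_0,\dots,Q_k$. They form a Markov chain that moves from $q$ to $q+1$ with probability $p_q(\theta)$, and to $q-1$ otherwise, where
\[
p_0(\theta)=1,\qquad p_q(\theta)=\frac{\lambda s_q(\theta)}{\mu+\lambda s_q(\theta)},\quad q\ge1 .
\]
An omitted parameter always means $\theta_0$, so that $p_q=p_q(\theta_0)$. Since $p_q\to0$, the balance equations $\pi_{q+1}(1-p_{q+1})=\pi_qp_q$ define a stationary distribution with
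\begin{equation}\label{eq:decay}
\pi_q=O(\rho^q)\quad\text{for every }\rho>0 .
\end{equation}
As in \cite{PR}, we take $Q_0\sim\pi$. The chain is irreducible on the support of $\pi$, so $(Q_i)$ is stationary and ergodic \cite[Ch.~6]{Durrett}. The objective is the limiting distribution of the MLE as $k\to\infty$.

\subsection{Outline and contributions}

\begin{itemize}
\item Section~\ref{sec:mle} expresses the likelihood and its gradient through the transition counts.
\item Section~\ref{sec:asym} proves consistency and asymptotic normality. Each follows from one identity and the same dominated convergence lemma. Beyond elementary facts, we use only the ergodic theorem and the martingale central limit theorem, both at the fixed parameter $\theta_0$.
\item Section~\ref{sec:examples} checks the assumptions for the two families studied in \cite{PR} and gives the counterexamples. In \cite{PR} the envelope of the score is required to have a first moment. We show that no moment of order below two is enough, while any moment of order above two is.
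\item Section~\ref{sec:conclusions} discusses the scope of the argument.
\end{itemize}

\subsection{Literature review}

The model is due to Naor \cite{Naor}, and its version with random service values to Larsen \cite{Larsen}. Inference under unobserved balking from workload data is studied in \cite{IRM}. The estimator and the covariance formula considered here come from \cite{PR}, which is the closest work.

Likelihood theory for Markov chains, including the use of the martingale central limit theorem for the score, goes back to Billingsley \cite{BillBook,BillCLT}. Wolff \cite{Wolff} applied it to birth-death queues, and \cite{LGK} is a recent treatment of a finite-state birth-death model. The shortest earlier route to the present theorem that we know is the textbook one (see \cite{Ferguson} for independent data), of which the argument in \cite{PR} is a variant. It needs a uniform law of large numbers for consistency, a second one for the Hessian, the identity between the expected Hessian and the score covariance, and the inversion of a random matrix. Our proof needs none of these four steps.

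Several of its ideas are classical. Consistency by comparison of likelihoods is due to Wald \cite{Wald}, and Rao \cite{Rao} treated multinomial models with infinitely many cells. Birch \cite{Birch} showed that first derivatives suffice when there are finitely many cells. The normalization in \eqref{eq:sum} below is a device of Huber \cite{Huber}. Square-root summability conditions like A5(a) are used for independent discrete data by Lindsay \cite{Lindsay}. Our contribution is the short argument that these ideas yield for the queue, together with the corrected statement and the counterexamples.

\section{Maximum likelihood estimator for $\theta$}\label{sec:mle}

Let $S=\{q\ge1:s_q>0\}$, and note that $\pi_q>0$ on $S$. Under our assumptions $S$ does not depend on the parameter (Lemma~\ref{lem:counts}). Steps from the other states are deterministic and do not enter the likelihood. In this section and the next, sums over $q$ run over $S$.

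Put $Y_i=1\{Q_i>Q_{i-1}\}$. Suppressing the dependence on $k$, define
\[
N_q=\sum_{i=1}^k1\{Q_{i-1}=q\},\qquad U_q=\sum_{i=1}^k1\{Q_{i-1}=q\}Y_i,\qquad M_q=U_q-N_qp_q .
\]
The MLE $\mle$ is any measurable maximizer over $\Theta$ of
\[
\ell_k(\theta)=\sum_q\bigl[U_q\log p_q(\theta)+(N_q-U_q)\log(1-p_q(\theta))\bigr].
\]
For $q\in S$ the odds $p_q(\theta)/(1-p_q(\theta))$ equal $\lambda s_q(\theta)/\mu$. With $g_q(\theta)=\nabla\log s_q(\theta)$, this gives
\begin{equation}\label{eq:dp}
\nabla p_q(\theta)=p_q(\theta)(1-p_q(\theta))\,g_q(\theta).
\end{equation}
The score of one step is therefore $\psi(q,y,\theta)=(y-p_q(\theta))g_q(\theta)$ for $q\in S$, and zero otherwise. The average score is
\begin{equation}\label{eq:score}
\Psi_k(\theta)=\frac1k\nabla\ell_k(\theta)=\frac1k\sum_{i=1}^k\psi(Q_{i-1},Y_i,\theta)=\frac1k\sum_q\bigl(U_q-N_qp_q(\theta)\bigr)g_q(\theta),
\end{equation}
and its ergodic limit is $\Psi(\theta)=\E[\psi(Q_0,Y_1,\theta)]$.

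\section{Asymptotic properties}\label{sec:asym}

We write $\|\cdot\|$ for the Euclidean norm and for the corresponding operator norm.

\noindent\textbf{Assumptions}

\textbf{A1.} The true value $\theta_0$ lies in the interior of $\Theta$, which is compact and convex.

\textbf{A2.} Each $s_q(\cdot)$ is continuously differentiable on $\Theta$.

\textbf{A3.} For some function $H\ge 0$ with $\E[H(Q_0)]<\infty$, we have $\|\nabla\log s_q(\theta)\|\le H(q)<\infty$ whenever $s_q(\theta)>0$.

\textbf{A4.} The matrix $\Sigma=\sum_q\pi_qI_q$ is finite and invertible, where
\[
I_q=p_q(1-p_q)\,g_qg_q^T=\frac{\mu\lambda\,\nabla F(r(q),\theta_0)\,\nabla F(r(q),\theta_0)^T}{s_q\,(\mu+\lambda s_q)^2}.
\]

These are the four assumptions of \cite{PR}, without the second derivative required there in A2. In \cite{PR} the matrix $\Sigma$ is written as an expectation over $Q_0$. The empty state has to be left out of that expectation, just as it is left out of the likelihood. The two corrections are as follows.

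\textbf{A0.} If $s_q(\theta)=s_q(\theta_0)$ for all $q\ge1$, then $\theta=\theta_0$.

\textbf{A5.} At least one of the following holds:
\begin{itemize}
\item[(a)] $\sum_q\sqrt{\pi_q}\,H(q)<\infty$;
\item[(b)] $\|\psi(q,y,\theta)-\psi(q,y,\theta_0)\|\le L(q,y)\|\theta-\theta_0\|$ on $\Theta$, where $\E[L(Q_0,Y_1)]<\infty$.
\end{itemize}

Assumption A0 replaces the requirement in \cite{PR} that $F$ be identifiable on the whole half-line. It is necessary: if it fails, then two parameter values give the data the same law.

Assumption A5 is used only for normality. The proof in \cite{PR} replaces the Hessian at an intermediate point by the Hessian at $\theta_0$. The usual justification for this step is an integrable bound on $\nabla\psi$ in a ball around $\theta_0$. Such a bound implies (b): if the ball has radius $\delta$, add $2H/\delta$ to the bound and use $\|\psi\|\le H$ outside the ball. Condition (a) is an alternative that is easier to check. By \eqref{eq:decay} it holds whenever $H$ grows at most exponentially. It also holds if $\E[H(Q_0)^a]<\infty$ for some $a>2$, since then $\sqrt{\pi_q}\,H(q)=O(\pi_q^{1/2-1/a})$.

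Both theorems use the next two lemmas, which are proved in a few lines in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:counts}
Under A1--A3, each $s_q(\cdot)$ is either positive on all of $\Theta$ or identically zero. For $q\in S$,
\[
N_q/k\to\pi_q\ \text{a.s.},\qquad \E|M_q|\le\E[N_q]=k\pi_q,\qquad \E[M_q^2]=k\pi_qp_q(1-p_q).
\]
\end{lemma}

\begin{lemma}\label{lem:dct}
Let $X_{k,q}\ge0$ be random variables such that $X_{k,q}\pto0$ as $k\to\infty$ for each $q$, and $\sum_q\sup_k\E[X_{k,q}]<\infty$. Then $\sum_qX_{k,q}\pto0$.
\end{lemma}

\subsection{Consistency}

\begin{theorem}\label{thm:cons}
If A0--A3 hold, then $\mle\pto\theta_0$.
\end{theorem}

\begin{proof}
For $q\in S$ consider the Kullback--Leibler divergence
\[
D_q(\theta)=p_q\log\frac{p_q}{p_q(\theta)}+(1-p_q)\log\frac{1-p_q}{1-p_q(\theta)} .
\]
It is continuous and nonnegative, and it vanishes only if $s_q(\theta)=s_q$. Substituting $U_q=N_qp_q+M_q$ in $\ell_k$ gives
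\begin{equation}\label{eq:ll}
\ell_k(\theta)-\ell_k(\theta_0)=\sum_q\Bigl[M_q\log\frac{s_q(\theta)}{s_q}-N_qD_q(\theta)\Bigr].
\end{equation}
The left side is nonnegative at $\mle$. Hence, by A1 and A3,
\[
\sum_q\frac{N_q}{k}D_q(\mle)\le\diam(\Theta)\sum_qH(q)\frac{|M_q|}{k}.
\]
By Lemma~\ref{lem:counts}, the $q$th term of the last sum tends to zero in probability and has mean at most $\pi_qH(q)$. By Lemma~\ref{lem:dct}, the sum tends to zero in probability. Thus $D_q(\mle)\pto0$ for every $q\in S$.

Fix $\epsilon>0$. By A0, the open sets $\{\theta:D_q(\theta)>0\}$ cover the compact set $K=\{\theta\in\Theta:\|\theta-\theta_0\|\ge\epsilon\}$. So some finite sum of the functions $D_q(\cdot)$ is bounded away from zero on $K$, and $\mathrm{P}(\mle\in K)\to0$.
\end{proof}

\subsection{Asymptotic normality}

We use the following central limit theorem \cite{BillCLT}, extended to vectors by the Cram\'er--Wold device. If $(\xi_i)$ is a stationary ergodic sequence of square-integrable martingale differences in $\mathbb{R}^n$, then $k^{-1/2}\sum_{i\le k}\xi_i\dto N_n(0,\E[\xi_1\xi_1^T])$.

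\begin{theorem}\label{thm:normal}
If A0--A5 hold, then
\[
\sqrt k\,(\mle-\theta_0)\dto N_n(0,\Sigma^{-1})\qquad\text{and}\qquad\nabla\Psi(\theta_0)=-\Sigma .
\]
\end{theorem}

\begin{proof}
Put $u_k=\sqrt k(\mle-\theta_0)$ and $Z_k=\sqrt k\,\Psi_k(\theta_0)$. Given the past and $Q_{i-1}=q\in S$, the vector $\psi(Q_{i-1},Y_i,\theta_0)$ has mean zero and covariance $I_q$. Hence $Z_k\dto N_n(0,\Sigma)$.

\noindent\textbf{Part 1: One state.}
By \eqref{eq:score}, the contribution of state $q$ to $Z_k-\sqrt k\,\Psi_k(\mle)$ is
\begin{equation}\label{eq:delta}
\Delta_{k,q}=\frac{N_q}{k}\,\sqrt k\bigl(p_q(\mle)-p_q\bigr)\,g_q(\mle)-\frac{M_q}{\sqrt k}\bigl(g_q(\mle)-g_q\bigr).
\end{equation}
Fix $q$. Lemma~\ref{lem:counts} gives $N_q/k\to\pi_q$ and $M_q/\sqrt k=O_p(1)$. Theorem~\ref{thm:cons}, A2 and \eqref{eq:dp} give $g_q(\mle)\pto g_q$ and $\sqrt k(p_q(\mle)-p_q)=p_q(1-p_q)g_q^Tu_k+o_p(1)\|u_k\|$. Therefore
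\[
X_{k,q}:=\frac{\|\Delta_{k,q}-\pi_qI_qu_k\|}{1+\|u_k\|}\pto0 .
\]

\noindent\textbf{Part 2: Summation.}
Under A5(a), use \eqref{eq:delta} and the fact that $p_q(\cdot)$ is $H(q)$-Lipschitz by \eqref{eq:dp}. Under A5(b), add the assumed bounds over the visits to $q$. In the two cases $\|\Delta_{k,q}\|/(1+\|u_k\|)$ is at most
\[
\frac{N_q}{k}H(q)^2+2\frac{|M_q|}{\sqrt k}H(q)
\qquad\text{or}\qquad
\frac1k\sum_{i=1}^k1\{Q_{i-1}=q\}L(q,Y_i),
\]
respectively. Its mean is thus at most
\[
c_q=\pi_qH(q)^2+2\sqrt{\pi_q}\,H(q)
\qquad\text{or}\qquad
c_q=\E[1\{Q_0=q\}L(q,Y_1)].
\]
Either way $\sum_qc_q<\infty$, since a summable sequence is also square summable. Moreover $\sum_q\pi_q\|I_q\|=\operatorname{tr}\Sigma<\infty$, so Lemma~\ref{lem:dct} applies to $X_{k,q}$. With probability tending to one, $\mle$ is an interior point, and then $\Psi_k(\mle)=0$ and $\sum_q\Delta_{k,q}=Z_k$. On this event
\begin{equation}\label{eq:sum}
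\frac{\|Z_k-\Sigma u_k\|}{1+\|u_k\|}\le\sum_qX_{k,q}\pto0 .
\end{equation}
In particular, $\|u_k\|\le\|\Sigma^{-1}Z_k\|+\frac12(1+\|u_k\|)$ with probability tending to one, so $u_k=O_p(1)$. Now \eqref{eq:sum} yields $u_k=\Sigma^{-1}Z_k+o_p(1)\dto N_n(0,\Sigma^{-1})$.

\noindent\textbf{Part 3: The derivative of $\Psi$.}
We have $\Psi(\theta)=\sum_q\pi_q(p_q-p_q(\theta))g_q(\theta)$. The $q$th term equals $-\pi_qI_q(\theta-\theta_0)+o(\|\theta-\theta_0\|)$ by \eqref{eq:dp}, and its norm is at most $c_q\|\theta-\theta_0\|$. Dominated convergence gives $\nabla\Psi(\theta_0)=-\Sigma$.
\end{proof}

\section{Examples}\label{sec:examples}

The proofs above do not depend on this section. We first show that the corrections cost nothing for the two families used in \cite{PR}, with any parameter set that satisfies A1. We then show that both corrections are needed.

\subsection{Exponential service value}

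Let $s_q(\theta)=e^{-\theta r(q)}$ with $\Theta\subset(0,\infty)$. Then A2 is clear and $g_q(\theta)=-r(q)$, so $H=r$ satisfies A3 and A5(a), and $0<\Sigma<\infty$. Assumption A0 holds because $s_1(\cdot)$ is strictly decreasing.

\subsection{Hyperexponential service value}

Let $s_q(\theta)=\sum_{j=1}^mw_je^{-\gamma_jr(q)}$, where $0<\gamma_1\le\dots\le\gamma_m$, $w_j\ge\underline w>0$ and $\sum_jw_j=1$. The parameter is $\theta=(\gamma_1,\dots,\gamma_m,w_1,\dots,w_{m-1})$, and A2 is again clear. The coordinates of $g_q(\theta)$ are bounded in absolute value by $\max\{r(q),1/\underline w\}$. This gives A3, A5(a) and the finiteness of $\Sigma$.

The rates are distinct at the interior point $\theta_0$. For distinct values of $\gamma$, the sequences $e^{-\gamma r(q)}$ and $r(q)e^{-\gamma r(q)}$ all have different orders of magnitude as $q\to\infty$, so they are linearly independent. This proves A0. It also shows that no nonzero vector is orthogonal to every $\nabla s_q(\theta_0)$, $q\ge1$, so $\Sigma$ is invertible.

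\subsection{Counterexamples}

Take $\lambda=\mu=C=1$, zero price and $\Theta=[-1,1]$, so that $r(q)=q+1$. A sequence $s_q(\theta)\in(0,1)$ that decreases to zero in $q$ defines a distribution function: set $F(0,\theta)=0$ and $F(q+1,\theta)=1-s_q(\theta)$, and interpolate linearly. In both examples $s_0(\theta)=(3+\theta)/5$, which makes $F$ identifiable in the sense of \cite{PR}.

First let $s_q(\theta)=9^{-q}e^{-\theta^2}$ for $q\ge1$. All the assumptions of \cite{PR}, and also A5, hold at $\theta_0=\frac12$ and at $\theta_0=-\frac12$, with $H=2$. The data have the same law in the two cases, so no estimator is consistent in both. Thus A0 cannot be omitted.

The second example shows that A5 cannot be omitted, even when A0 holds. Fix a smooth function $b:\mathbb{R}\to[0,1]$ that vanishes outside $[1,4]$ and equals one on $[2,3]$. Put $k_q=3^{q^2+2q}$, $\theta_0=0$ and
\begin{equation}\label{eq:counter}
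s_1(\theta)=e^{\theta}/9,\qquad s_q(\theta)=9^{-q}\exp\bigl\{b(\sqrt{k_q}\,\theta)\bigr\},\quad q\ge2 .
\end{equation}
The sequence decreases in $q$ because $e/9<2/5$ and $e^2<9$. A state $q\ge2$ contributes nothing to $\Sigma$, but after $k_q$ steps it has been visited often enough to rule out an interval of length $k_q^{-1/2}$ near $\theta_0$.

\begin{proposition}\label{prop:counter}
The family \eqref{eq:counter} is infinitely differentiable in $\theta$ and satisfies A0--A4, with $\E[H(Q_0)^a]<\infty$ for every $0<a<2$. Nevertheless,
\[
\mathrm{P}\bigl(\sqrt{k_m}\,\hat\theta_{k_m}\in[2,3]\bigr)\to0\quad\text{as }m\to\infty .
\]
Hence $\sqrt k(\mle-\theta_0)$ has no nondegenerate normal limit.
\end{proposition}

The proof is in Appendix~\ref{app:counter}.

\section{Conclusions and discussion}\label{sec:conclusions}

Grouping the observations by queue length reduces the asymptotic theory of this MLE to the identities \eqref{eq:ll} and \eqref{eq:delta}. In both, the counts $N_q$ and $M_q$ multiply fixed continuous functions of the parameter, which is why termwise limits suffice. The same argument applies to the multi-server and finite-capacity queues mentioned in \cite{PR}, since there too the odds of an upward step are a known multiple of the joining probability. When $S$ is finite, A5 holds automatically.

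The guarantees of \cite{PR} hold for both families considered there, although not under the printed general hypotheses. In terms of moments of $H$, the threshold for normality is at order two. Our argument does not treat the borderline case in which only $\E[H(Q_0)^2]<\infty$ is assumed in place of A5.

\begin{appendices}
\section{Proofs}

\subsection{Proofs of Lemmas \ref{lem:counts} and \ref{lem:dct}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
Suppose that $s_q(\theta)>0$, and follow a segment from $\theta$ to any other point of $\Theta$. Before its first zero on this segment, $s_q(\cdot)$ is at least $s_q(\theta)e^{-H(q)\diam(\Theta)}$ by A3. By continuity there is no first zero.

The claims about $N_q$ follow from stationarity and the ergodic theorem, and clearly $|M_q|\le N_q$. Finally, $M_q$ is the sum of the $k$ martingale differences $1\{Q_{i-1}=q\}(Y_i-p_q)$, each with variance $\pi_qp_q(1-p_q)$.
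\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dct}]
We have $\E[\min\{1,\sum_qX_{k,q}\}]\le\sum_q\E[\min\{1,X_{k,q}\}]$. Each term on the right tends to zero and is at most $\sup_k\E[X_{k,q}]$. The sum therefore tends to zero by dominated convergence.
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}\label{app:counter}

\begin{proof}
Smoothness and A1 are clear, and A0 holds because $s_1(\cdot)$ is injective. At $\theta_0=0$ we have $g_1=1$ and $g_q=0$ for $q\ge2$, so $\Sigma=\pi_1p_1(1-p_1)>0$. The balance equations give
\[
\pi_q=\pi_0(1+9^{-q})\,3^{-q(q-1)},\qquad q\ge1 .
\]
We may take $H(q)=\max\{1,\sup|b'|\}\sqrt{k_q}$. Then $\pi_qH(q)^a=3^{-(1-a/2)q^2+O(q)}$, which is summable for $a<2$. In particular A3 holds.

Let $k=k_m$ with $m\ge2$, and let $\sqrt k\,\theta\in[2,3]$. Since $\sqrt{k_{q+1}/k_q}>3$, we have $b(\sqrt{k_q}\,\theta)=1\{q=m\}$ for all $q\ge2$. Only states $1$ and $m$ contribute to \eqref{eq:ll}, and therefore
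\begin{equation}\label{eq:excluded}
\sup_{\sqrt k\,\theta\in[2,3]}\bigl[\ell_k(\theta)-\ell_k(0)\bigr]\le\frac{3|M_1|}{\sqrt k}+M_m-N_md_m .
\end{equation}
Here $d_m$ is the common value of $D_m(\theta)$ on this interval,
\[
d_m=\log\bigl(1+(e-1)p_m\bigr)-p_m\sim(e-2)\,9^{-m}.
\]
By Lemma~\ref{lem:counts}, $\E[M_1^2]\le k$ and $\E[M_m^2]\le k\pi_mp_m=\pi_03^m$. So the first two terms on the right of \eqref{eq:excluded} are $O_p(3^{m/2})$.

It remains to bound $N_m$ from below. The excursions from state $0$ are independent and identically distributed. By the ergodic theorem, the first $\lfloor\pi_0k/2\rfloor$ of them are complete by step $k$ with probability tending to one. Each begins with $m$ upward steps with probability
\[
\prod_{q=1}^{m-1}\frac{9^{-q}}{1+9^{-q}}\ge e^{-1/8}\,3^{-m(m-1)} .
\]
The number of these $\lfloor\pi_0k/2\rfloor$ excursions that do so is binomial, with mean at least a positive constant times $27^m$. By Chebyshev's inequality there is $c>0$ such that $\mathrm{P}(N_m\ge c\,27^m)\to1$. Hence $N_md_m$ exceeds a positive constant times $3^m$ with probability tending to one, and the right side of \eqref{eq:excluded} tends to $-\infty$ in probability. Since $\ell_k(\mle)\ge\ell_k(0)$, it follows that $\mathrm{P}(\sqrt k\,\mle\in[2,3])\to0$.
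\end{proof}
\end{appendices}

\begin{thebibliography}{99}

\bibitem{BillBook}
P.~Billingsley (1961). \emph{Statistical Inference for Markov Processes}. University of Chicago Press.

\bibitem{BillCLT}
P.~Billingsley (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proceedings of the American Mathematical Society}, 12:788--792.

\bibitem{Birch}
M.W.~Birch (1964). A new proof of the Pearson--Fisher theorem. \emph{Annals of Mathematical Statistics}, 35(2):817--824.

\bibitem{Durrett}
R.~Durrett (2019). \emph{Probability: Theory and Examples}, 5th edition. Cambridge University Press.

\bibitem{Ferguson}
T.S.~Ferguson (1996). \emph{A Course in Large Sample Theory}. Chapman \& Hall.

\bibitem{Huber}
P.J.~Huber (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, 1:221--233.

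\bibitem{IRM}
Y.~Inoue, L.~Ravner and M.~Mandjes (2023). Estimating customer impatience in a service system with unobserved balking. \emph{Stochastic Systems}, 13(2):181--210.

\bibitem{LGK}
M.~Lalovic, N.~Georgiou and I.Z.~Kiss (2026). Likelihood-based inference for birth-death processes with composite birth mechanisms. arXiv:2604.20422.

\bibitem{Larsen}
C.~Larsen (1998). Investigating sensitivity and the impact of information on pricing decisions in an M/M/1/$\infty$ queueing model. \emph{International Journal of Production Economics}, 56:365--377.

\bibitem{Lindsay}
B.G.~Lindsay (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. \emph{Annals of Statistics}, 22(2):1081--1114.

\bibitem{Naor}
P.~Naor (1969). The regulation of queue size by levying tolls. \emph{Econometrica}, 37:15--24.

\bibitem{PR}
D.~Podorojnyi and L.~Ravner (2024). Estimation of service value parameters for a queue with unobserved balking. arXiv:2409.04090, version accepted to \emph{Queueing Systems}.

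\bibitem{Rao}
C.R.~Rao (1958). Maximum likelihood estimation for the multinomial distribution with infinite number of cells. \emph{Sankhy\=a}, 20:211--218.

\bibitem{Wald}
A.~Wald (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20(4):595--601.

\bibitem{Wolff}
R.W.~Wolff (1965). Problems of statistical inference for birth and death queuing models. \emph{Operations Research}, 13(3):343--357.

\end{thebibliography}
\end{document}
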